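# The Exact Space Exponent of One-Probe Inner Product Search with Vanishing Error, using Folded Concomitants

Claude

*Autonomous unpublished manuscript*

## Abstract

The CEOs index for maximum inner product search answers a query by reading one precomputed table cell. The cell is addressed by the positions of the largest random projections of the query. We ask how small such a table can be on worst-case data.

Fix $0\le\beta<\alpha<1$. Given $n$ points in the unit ball and a unit query, the task is to return a point of inner product at least $\beta$ whenever some point reaches $\alpha$. We compute a number $\kappa(\alpha,\beta)$ by an explicit recursion. We show that a *folded* CEOs table, with public randomness, attains every size exponent above $\kappa$ with vanishing error. Conversely, in dimension $\omega(\log n)$, every one-probe data structure with $n^{o(1)}$-bit cells and vanishing error needs $n^{\kappa-o(1)}$ cells.

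The same holds for Euclidean $c$-approximate near neighbor search for every $c>1$. There the exponent lies strictly between the known one-probe lower bound and the exponent of data-independent filters. For $c=1+\epsilon$ it equals $(1/2+o(1))/\epsilon^2$, which is asymptotically twice the former and half the latter.

## 1 Introduction

Let $X$ be a sequence of $n$ points in the unit ball of $\mathbb R^d$, and let $q$ be a unit query. Maximum inner product search (MIPS) looks for the point $x\in X$ that maximizes $\langle x,q\rangle$. We study its threshold version. For constants $0\le\beta<\alpha<1$, *$(\alpha,\beta)$-search* must return the index of a point $y$ with $\langle y,q\rangle\ge\beta$, under the promise that some $x\in X$ has $\langle x,q\rangle\ge\alpha$. On the unit sphere this is $c$-approximate near neighbor search at radius $r$, with $\alpha=1-r^2/2$ and $\beta=1-c^2r^2/2$. We write $\Delta=\alpha-\beta$.

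The simplest index for this task is a lookup table: the query computes an address and reads one cell. The address cannot depend on the data, since nothing has been read when it is computed. The contents of the cells can depend on the data arbitrarily. This leads to the following question.

> *If a query may read only one cell, how large must the table be on worst-case data, and can the extreme order statistics of the query still serve as its address?*

We find the exponent exactly when the error probability tends to zero. Extreme order statistics do give an optimal address, provided that we discard a carefully chosen part of each position. We first recall the two lines of work that we compare with.

### 1.1 CEOs tables

Pham [1] projects the query onto $D$ Gaussian vectors and uses the positions of the extreme values as the address. The projections of a data point at those positions are *concomitants of extreme order statistics* (CEOs), and they estimate its inner product with the query. Each cell stores the points with the largest estimates.

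For $c=1+\epsilon$ on the sphere, the analysis in [1] gives a size exponent of about $(4/r^2-1)/\epsilon^2$. This has the order of the $\Omega(1/\epsilon^2)$ lower bound of [2], but the constant is unbounded as $r\to0$.

### 1.2 Locality-sensitive filters

With query time $n^{o(1)}$, data-independent filters [3, 5] have space exponent $(1-\alpha\beta)^2/\Delta^2$ on the sphere and $(c^2+1)^2/(c^2-1)^2$ in $\mathbb R^d$. Data-dependent partitions lower the latter to $c^4/(c^2-1)^2$ by letting the query walk adaptively through the index [3, 4].

Andoni, Laarhoven, Razenshteyn and Waingarten [3] also prove, using random data, that one probe into $n^{o(1)}$-bit cells requires $n^{c^4/(c^2-1)^2-o(1)}$ cells. To our knowledge this is the best published one-probe lower bound.

### 1.3 Our contribution

Define
$$g(v)=\Delta^2+\frac{\Delta^2\beta^2}{1-\beta^2-v},$$
with $g\equiv\alpha^2$ when $\beta=0$. Let $u$ be the smaller root of $u^2-(1-\beta^2+\Delta^2)u+\Delta^2=0$, so that $g(u)=u$. Start from $v_1=1-\alpha^2$ and iterate $v_{j+1}=v_j-g(v_j)$. If $m\ge1$ is the first index with $v_m\le u$, set
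$$\kappa(\alpha,\beta)=m+\frac{v_m}{u}.\tag{1}$$

Our results are as follows.

1. We propose *fCEOs*, whose address consists of positions of maxima reduced modulo integers of different sizes. For any constant $\bar\kappa>\kappa$ it uses at most $n^{\bar\kappa}$ cells, each holding one index. Its query time is $d\cdot\mathrm{polylog}\,n$ and its error is $O(1/\log n)$ (Theorem 5).
2. In dimension $\omega(\log n)$, every one-probe table with error $\delta$ and cells of $n^{\rho+o(1)}$ bits needs $n^{(1-\delta)(1-\rho)\kappa-o(1)}$ cells (Theorem 8). For vanishing error this matches fCEOs, also when each cell is a list of $n^\rho$ points.
3. When $\alpha$ and $\beta$ approach a common value $\tau\in(0,1)$, we have $\kappa\sim(1-\tau^2+\tau^2\ln\tau^2)/\Delta^2$ (Proposition 9). A limit of (1) gives the Euclidean exponent for every $c>1$ (Theorem 10).

For a fixed error $\delta>0$ and small cells, our bounds only place the exponent between $(1-\delta)\kappa$ and $\kappa$.

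## 2 Preliminaries

### 2.1 One-probe tables

A *one-probe table* uses a public random string $R$ that is independent of the data. Preprocessing maps $(X,R)$ to $N$ cells of $w$ bits each. The query computes an address $M\in[N]$ from $(q,R)$. It then outputs an index, computed from $q$, $R$ and the content of cell $M$. The table has *error* $\delta$ if, for every fixed $X$ and $q$ satisfying the promise, the output is valid with probability at least $1-\delta$.

Running times count arithmetic operations on reals. Entropies are in nats, and $P_U$ is the orthogonal projection onto a subspace $U$. Asymptotic statements concern $n\to\infty$ with the other parameters fixed, unless we say otherwise.

### 2.2 The concomitant of the maximum

Let $r_1,\dots,r_D$ be independent standard Gaussian vectors. Put
$$i^*=\arg\max_i\langle r_i,q\rangle,\qquad Q=\langle r_{i^*},q\rangle,\qquad\theta=\sqrt{2\ln D}.$$
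We repeatedly use the bound $\Pr[N(0,\sigma^2)\ge s]\le e^{-s^2/2\sigma^2}$ for $s\ge0$. The next lemma is standard; see [1, 6].

**Lemma 1.** *For a fixed vector $y$ we have $\langle r_{i^*},y\rangle=Q\langle q,y\rangle+\xi_y$, where $\xi_y$ is a centered Gaussian of variance at most $\|y\|^2$. For fixed $0<\eta\le1/4$ and large $D$,*
$$\Pr[Q<(1-\eta)\theta]\le D^{-\eta^2},\qquad\Pr[|Q|>2\theta]\le 1/D.$$

*Proof.* The components of the $r_i$ orthogonal to $q$ are independent of $i^*$ and $Q$, which gives the decomposition. The first probability is at most $\exp(-D^{1-(1-\eta)^2-o(1)})$. The second is at most $2D\cdot D^{-4}$. ∎

## 3 Theory of Folded Concomitants

Suppose that, after looking at the data, the table can predict the component of $q$ in a subspace $U$. The *unexplained mass* is then $v=1-\|P_Uq\|^2$. We show that the correct point explains a further mass that depends on $v$, and that a folded position turns this mass into a test.

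### 3.1 The optimal profile

Let $v_0=1-\alpha\beta$. Then $g(v_0)=\alpha\Delta$, and so $v_0-g(v_0)=v_1$. Define
$$\psi(v)=\begin{cases}v-g(v),&v\le v_0,\\ 1-\alpha^2,&v_0\le v\le1,\end{cases}\qquad\quad J(v)=\min_{j\ge0}\Big(j+\frac{\psi^j(v)}{u}\Big),$$
where $\psi^j$ is the $j$th iterate.

**Lemma 2.** *The function $J$ is concave and nondecreasing on $[0,1]$, and strictly increasing on $[0,v_0]$. It satisfies*
$$J(v)=v/u\ \text{ on }[0,u],\qquad J(v)=1+J(\psi(v))\ \text{ on }[u,1],\qquad J(1)=J(v_0)=\kappa.$$
*Moreover $u\ge\Delta^2$, and $\kappa$ is continuous in $(\alpha,\beta)$.*

*Proof.* The function $g$ is convex, nondecreasing and at least $\Delta^2$. If $\beta>0$, then $g'(v_0)=1$. Hence $\psi$ is concave and nondecreasing, it increases strictly up to $v_0$, and $v-\psi(v)$ is nondecreasing. Since $\psi(0)<0<\psi(v_0)$, it has a unique zero. This zero is $u$, and $u=g(u)\ge\Delta^2$.

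Every iterate of $\psi$ is concave and nondecreasing, and so is $J$. Passing from the $j$th term of the minimum to the next one adds $1-(s-\psi(s))/u$, where $s=\psi^j(v)$. This is nonpositive for $s\ge u$ and nonnegative for $s\le u$. The minimum is therefore attained at the first $j$ with $\psi^j(v)\le u$, which gives the three identities.

Only the terms with $j\le1+\Delta^{-2}$ matter. Each of them is strictly increasing on $[0,v_0]$. Each $v_j$ with $j\ge1$ is continuous in $(\alpha,\beta)$, because $v_j\le1-\alpha^2<1-\beta^2$. The remaining claims follow. ∎

### 3.2 The mass explained by the correct point

Given $U$, let $e_y$ be the unit vector in the direction of $y-P_Uy$, with $e_y=0$ if $y\in U$.

**Lemma 3.** *Suppose that $\|x\|\le1$, $\langle x,q\rangle\ge\alpha$ and $\langle P_Ux,q\rangle\le\beta$. Put $v=1-\|P_Uq\|^2$ and $v'=v-\langle e_x,q\rangle^2$. Then $\langle e_x,q\rangle>0$ and $0\le v'\le\psi(v)$. Consequently $J(v)-J(v')\ge1$.*

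*Proof.* Let $p=\langle P_Ux,q\rangle$. We have
$$\|x-P_Ux\|\,\langle e_x,q\rangle\ge\alpha-p>0.$$
Also, $1-v'$ is the squared norm of the projection of $q$ onto $U+\mathbb Rx$, so it lies in $[\alpha^2,1]$. This shows $v'\ge0$ and settles the case $v\ge v_0$.

Now let $v<v_0$, so that $1-v>\alpha\beta\ge\beta^2$. By Cauchy–Schwarz, $\|x-P_Ux\|^2\le1-p^2/(1-v)$. Hence
$$\langle e_x,q\rangle^2\ge f(p):=\frac{(\alpha-p)^2}{1-p^2/(1-v)}.$$
The derivative of $\ln f$ has the sign of $\alpha p-(1-v)$, which is negative for $p\le\beta$. Thus $f(p)\ge f(\beta)=g(v)$, that is, $v'\le\psi(v)$.

Finally, $\psi(v)\ge0$ forces $v\ge u$, and Lemma 2 gives $J(v)-J(v')\ge1$. ∎

### 3.3 Testing against a folded position

A *layer of level $t\in(0,1]$* consists of $D$ Gaussian vectors, and the query reports only $i^*\bmod\lceil D^t\rceil$. The reported residue class contains $r_{i^*}$ and about $D^{1-t}$ other vectors.

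Fix $z\in U$ with $\|z\|\le1$ and fix $\lambda\in[0,1]$. A unit vector $e\perp U$ *passes* the layer if some vector $r$ in the reported class satisfies
$$\langle r,z\rangle\ge(\|z\|^2-2\eta)\theta\quad\text{and}\quad\langle r,e\rangle\ge(\lambda-2\eta)\theta.\tag{2}$$

**Lemma 4.** *Fix $0<\eta\le1/4$ and let $D$ be large.*

*(a) If $\langle q,z\rangle\ge\|z\|^2$ and $\langle q,e\rangle\ge\lambda$, then $e$ passes with probability at least $1-3D^{-\eta^2}$.*

*(b) If $|\langle q,e\rangle|\le\eta$, then $e$ passes with probability at most*
$$2D^{8\eta-\lambda^2}+2D^{8\eta+1-t-\|z\|^2-\lambda^2}.$$

*Proof.* (a) The vector $r_{i^*}$ satisfies (2) whenever $Q\ge(1-\eta)\theta$ and $\xi_z,\xi_e\ge-\eta\theta$. Each of these three conditions fails with probability at most $D^{-\eta^2}$.

(b) If $r_{i^*}$ satisfies (2), then $|Q|>2\theta$ or $\xi_e\ge(\lambda-4\eta)\theta$. For $\lambda\ge4\eta$ this has probability at most $1/D+D^{-(\lambda-4\eta)^2}\le2D^{8\eta-\lambda^2}$. For smaller $\lambda$ that bound exceeds one.

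Next put $\mu=z+\lambda e$, so $\|\mu\|^2=\|z\|^2+\lambda^2$. Condition (2) implies $\langle r,\mu\rangle\ge(\|\mu\|^2-4\eta)\theta$. For a fixed index $i$, the vector $r_i$ does this with probability at most $D^{8\eta-\|\mu\|^2}$.

If $i\ne i^*$ lies in the reported class, then the maximizer over $[D]\setminus\{i\}$ is congruent to $i$. This event is independent of $r_i$ and has probability at most $D^{1-t}/(D-1)$. Summing over $i$ gives the second term. ∎

## 4 An Efficient Algorithm for $(\alpha,\beta)$-Search

Lemma 4 suggests that a layer of level $t$ removes false points at the exponential rate $\min(v,t)-\min(v',t)$. It adds $t\ln D$ to the length of the address. We therefore approximate $J$ by a sum of the functions $\min(v,t)$.

The table knows neither the right subspace $U$ nor the projection of $q$ onto it. It tries all guesses from a small search tree, whose subspaces are spanned by sampled data points.

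**Parameters.** Fix a small $\eta>0$. In this section $J$, $u$ and $\kappa'=J(1)$ refer to the thresholds $(\alpha,\beta+3\eta)$. Put
$$h=\lceil1/\eta\rceil,\quad\Lambda=\lceil h/u\rceil,\quad k=\lceil\eta^{-2}\rceil,\quad\zeta=\frac{\eta}{2\sqrt k},\quad D=\big\lceil(\ln n)^{2/\eta^2}\big\rceil.$$
Since $u\ge(\Delta-3\eta)^2$, we have $\eta\Lambda/h\to0$ as $\eta\to0$. We assume that $12\eta\Lambda<h/2$.

For $\ell=1,\dots,\Lambda$, let $t_\ell$ be the length of the initial interval of $[0,1]$ on which $hJ'>\ell-1$. The function $F(v)=\sum_\ell\min(v,t_\ell)$ has derivative $\lceil hJ'\rceil$ almost everywhere. Therefore
$$F(v)-F(v')\ge h\,\big(J(v)-J(v')\big)\ \text{ for }v'\le v,\qquad\sum_\ell t_\ell\le h\kappa'+1.\tag{3}$$

A *block* consists of $\Lambda$ independent layers of levels $t_1,\dots,t_\Lambda$. We use
$$K=\left\lceil\frac{\ln(n\ln n)}{(h-12\eta\Lambda)\ln D}\right\rceil$$
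independent blocks. They are followed by one unfolded layer of $D'$ vectors, where $D'$ is fixed below. Guesses come from the grid $\Gamma=\zeta\mathbb Z\cap[-1,1]$.

---

**Algorithm 1: fCEOs**

**Querying**$(q)$

1. Compute the $K\Lambda$ folded positions and the position $i'$ of the maximum in the last layer.
2. Return the index stored at this address.

**Indexing**$(X)$. Do the following for every address. All addresses use the same coins, independent of the Gaussian vectors.

1. Start with an empty list $L$. Call Explore$(1,X,\{0\},0,\lambda)$ for each $\lambda\in\Gamma$ with $\lambda\ge0$.
2. Store the index of the point $y\in L$ that maximizes $\langle r_{i'},y\rangle$.

**Explore**$(j,S,U,z,\lambda)$

1. If $S$ is empty, return. Otherwise draw $\lceil D^h\ln n\rceil$ uniform samples from $S$, with replacement, and add them to $L$.
2. *Learn.* If $\dim U<k$, then for each sample $y$ with $e_y\ne0$ and all $a,a',\lambda'\in\Gamma$ with $\lambda'\ge0$, call
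 Explore$\big(j,\ \{y'\in S:|\langle y',e_y\rangle-a|\le\zeta\},\ U+\mathbb Re_y,\ z+a'e_y,\ \lambda'\big)$.
3. *Filter.* If $j\le K$, let $S'$ consist of the points $y\in S$ for which $e_y\ne0$ and $e_y$ passes every layer of block $j$. Call Explore$(j+1,S',U,z,\lambda)$.

---

**Complexity:** A path in the recursion has at most $K$ filtering steps and at most $k$ learning steps. Each learning step has $\mathrm{polylog}\,n$ choices, and $k$ is constant. Hence the recursion has $\mathrm{polylog}\,n$ nodes, and $|L|\le B$ for a fixed bound $B=\mathrm{polylog}\,n$.

We set $D'=\lceil(2B\ln n)^{8/\eta^2}\rceil$. Computing an address takes $d\cdot\mathrm{polylog}\,n$ time, and filling a cell takes $nd\cdot\mathrm{polylog}\,n$ time. By (3), the number of cells satisfies
$$N\le D'\big(2^\Lambda D^{h\kappa'+1}\big)^K,\qquad\text{so}\qquad\frac{\ln N}{\ln n}\le\frac{h\kappa'+1}{h-12\eta\Lambda}+o(1).\tag{4}$$
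By the continuity of $\kappa$, the fraction on the right tends to $\kappa(\alpha,\beta)$ as $\eta\to0$.

**Error analysis:** Fix $q$ and a point $x\in X$ with $\langle x,q\rangle\ge\alpha$. Call a point $y$ *good* if $\langle y,q\rangle\ge\beta+\eta$. We follow one path of the recursion at the address of $q$ and show that it adds a good point to $L$.

*The guesses.* Along this path, $a$ is a nearest grid point to $\langle x,e_y\rangle$, and $a'$ is $\langle q,e_y\rangle$ rounded toward zero. At the root and after each learning step, $\lambda$ is $\max(0,\langle e_x,q\rangle)$ rounded down, for the current $U$. Learning steps therefore keep $x$ in $S$. As long as $x\in S$, we have
$$\|P_U(y-x)\|\le2\zeta\sqrt k=\eta\ \text{ for all }y\in S,\qquad\langle q,z\rangle\ge\|z\|^2\ge\|P_Uq\|^2-\eta.\tag{5}$$

*The path.* Call $y\in S$ *irregular* if $|\langle e_y,q\rangle|>\eta$, and *regular* otherwise. At each node we act as follows.

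- If the sample contains a good point, we stop with success.
- Otherwise, if at least a $D^{-h}$ fraction of $S$ is irregular, we learn from an irregular sample.
- Otherwise, we filter.

We declare failure in four cases:

1. The second rule applies but no sample is irregular.
2. The third rule applies but no sample is regular.
3. A filtering step removes $x$.
4. The path completes $K$ filtering steps.

Each of the first two cases has probability at most $1/n$ per node. A learning step increases $\|P_Uq\|^2$ by $\langle e_y,q\rangle^2>\eta^2$. So the restriction $\dim U<k$ never blocks the path.

*One filtering step.* Some sample $y$ is regular and not good. By (5),
$$\langle P_Ux,q\rangle\le\langle P_Uy,q\rangle+\eta\le\langle y,q\rangle+2\eta\le\beta+3\eta.$$
Lemma 3 therefore applies. With $v$ and $v'$ as defined there, it gives $\langle e_x,q\rangle>0$ and $J(v)-J(v')\ge1$. Our rounding gives
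$$\lambda^2\ge v-v'-\eta,\qquad\|z\|^2+\lambda^2\ge1-v'-2\eta.$$

The current node is determined by the coins and the earlier blocks, so it is independent of block $j$. By Lemma 4(a), the point $x$ is removed with probability at most $3\Lambda D^{-\eta^2}$. Summed over the $K$ blocks, the third failure case has probability $O(1/\log n)$.

By Lemma 4(b), a regular point passes a layer of level $t$ with probability at most
$$\min\big\{1,\ 4D^{10\eta-(\min(v,t)-v')}\big\}\le D^{11\eta-(\min(v,t)-\min(v',t))}.$$
The layers are independent. By (3), a regular point passes the whole block with probability at most $D^{11\eta\Lambda-h}$. Adding the irregular points gives
$$\mathbf E\,|S'|\le\big(D^{-h}+D^{11\eta\Lambda-h}\big)|S|\le D^{12\eta\Lambda-h}\,|S|.$$

*All blocks.* Let $Y_j$ be the size of $S$ just after the $j$th filtering step, with $Y_j=0$ if the path ends earlier. Learning never enlarges $S$, so
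$$\mathbf E\,Y_K\le nD^{-K(h-12\eta\Lambda)}\le1/\ln n.$$
Completing $K$ filtering steps without losing $x$ requires $Y_K\ge1$. This bounds the fourth failure case. Altogether, $L$ contains a good point with probability $1-O(1/\log n)$.

*The last layer.* This layer is independent of $L$. Put $\sigma=\sqrt{2\ln(2B\ln n)}$. By Lemma 1, with probability $1-O(1/\log n)$ we have $|\xi_y|\le\sigma$ for all $y\in L$, and $Q\ge\sqrt{\ln D'}\ge2\sigma/\eta$. The stored point then has inner product at least $\beta+\eta-2\sigma/Q\ge\beta$.

Choosing $\eta$ small enough in (4), we obtain our upper bound.

**Theorem 5.** *Fix $0\le\beta<\alpha<1$ and $\bar\kappa>\kappa(\alpha,\beta)$. For large $n$ and every $d$, fCEOs solves $(\alpha,\beta)$-search with one probe and error $O(1/\log n)$. It has at most $n^{\bar\kappa}$ cells, each holding one index. A query takes $d\cdot\mathrm{polylog}\,n$ time, and indexing takes $dn^{\bar\kappa+1}\,\mathrm{polylog}\,n$ time. The powers of $\log n$ depend on $\alpha$, $\beta$ and $\bar\kappa$.*

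**Longer lists:** The tables in [1] keep $b$ points per cell and compute their inner products at query time. For $b=n^\rho$ with $0\le\rho<1$, split $X$ into $b$ groups and store one point from each group at a common address. Theorem 5, applied to the group that contains $x$, gives every exponent above $(1-\rho)\kappa$ for the number of cells.

## 5 Optimality among One-Probe Tables

Consider any one-probe table for $(\alpha,\beta)$-search with error $\delta<1$ and cell size $w\le n^{\rho+o(1)}$, where $\rho<1$. Assume $d=\omega(\log n)$. We attach a function to its address and show that this function obeys the recursion of Lemma 2 as an inequality.

### 5.1 The entropy profile of an address

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $M$ be the address of $q=Z/\|Z\|$. Put $Z_v=\sqrt{1-v}\,Z+\sqrt v\,Z'$, where $Z'$ is an independent copy of $Z$. Define
$$\Phi(v)=H(M\mid R,Z_v).$$

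**Lemma 6.** *The function $\Phi$ is nondecreasing, with $\Phi(0)=0$ and $\Phi(1)\le\ln N$. The ratio $\Phi(v)/v$ is nonincreasing on $(0,1]$.*

*Proof.* Monotonicity follows from data processing, and the endpoint values are immediate.

Write $Z=(W_1+\dots+W_s)/\sqrt s$ with independent standard Gaussian vectors $W_i$. Then $\Phi(1-j/s)=H(M\mid R,W_1,\dots,W_j)$. By independence,
$$\Phi\Big(1-\frac js\Big)-\Phi\Big(1-\frac{j+1}s\Big)=I(W_{j+1};\,M,R,W_1,\dots,W_j).$$
The $W_i$ play symmetric roles, so the right side is nondecreasing in $j$. Thus $\Phi$ is concave on every grid of step $1/s$. Together with $\Phi(0)=0$, this shows that $\Phi(v)/v$ is nonincreasing on the rationals. Monotonicity of $\Phi$ extends the statement to all $v$. ∎

### 5.2 Data hidden in a cap

**Lemma 7.** *Fix $v\in(u,v_0)$ and $v'\in[0,\psi(v))$. Then*
$$\Phi(v)-\Phi(v')\ge(1-\delta)(1-\rho)\ln n-o(\log n).$$

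*Proof.* **The instance.** Put $s=\sqrt{1-v}$ and $\lambda=\sqrt{v-v'}$, so that $s>\beta$. For $\gamma=\beta/s$ we have $1-\gamma^2=\Delta^2/g(v)$. Since $\lambda^2>g(v)$, it follows that $s\gamma+\lambda\sqrt{1-\gamma^2}>\alpha$. Decreasing $\gamma$ slightly, we arrange that
$$s\gamma<\beta,\qquad s\gamma+\lambda\sqrt{1-\gamma^2}>\alpha.\tag{6}$$

Let $T=\lceil\ln n\rceil$ and $n'=\lfloor n/T\rfloor$. Draw independent standard Gaussian vectors $G=(G_0,\dots,G_{n'+1})$ and $W$, and a uniform index $V\in[n']$. Set
$$y_i=\frac{\gamma G_0+\sqrt{1-\gamma^2}\,G_i}{\|\gamma G_0+\sqrt{1-\gamma^2}\,G_i\|}\quad(i\ge1),\qquad Z=sG_0+\lambda G_V+\sqrt{v'}\,W.$$
Then $Z$ is a standard Gaussian vector.

Reserve $T$ slots of the data sequence for each $i\in[n']$. Put $y_i$ in slot $\omega_i$ of its group, where the $\omega_i\in[T]$ are uniform and independent of everything else. Fill all remaining slots with $y_{n'+1}$.

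Since $d=\omega(\log n)$, with probability $1-o(1)$ all the Gaussian vectors, divided by $\sqrt d$, are orthonormal up to errors $o(1)$. By (6), the promise then holds and the slot of $y_V$ is the only valid answer. So the table outputs that slot with probability at least $1-\delta-o(1)$.

**The address carries little information about $V$.** The pair $(G_0,Z)$ has the law of $(Z_v,Z)$. Hence $H(M\mid R,G)\le\Phi(v)$. Given $G$ and $V$, the vector $Z$ is Gaussian with mean $sG_0+\lambda G_V$ and covariance $v'$ times the identity. Hence $H(M\mid R,G,V)=\Phi(v')$. Therefore
$$I(V;M\mid R,G)\le\Phi(v)-\Phi(v').\tag{7}$$

**A successful address nearly identifies $V$.** Condition on $(R,G,M)$, and let $\pi_i$ be the conditional probability that $V=i$. Call $i$ *light* if $\pi_i\le1/(wT^2)$.

For a cell content $C$, let $a_C(i,j)$ be the conditional probability, given also $V=i$, that the query outputs slot $j$ of group $i$ when it reads $C$. The labels $\omega_i$ are still independent and uniform under this conditioning, and they are independent of $(V,q)$. So the probability that $V$ is light and its slot is output is at most
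$$\mathbf E_\omega\max_C\sum_{i\text{ light}}\pi_i\,a_C(i,\omega_i).$$

For fixed $C$, the sum has mean at most $1/T$. Its terms are independent and lie in $[0,\pi_i]$, with $\sum_{i\text{ light}}\pi_i^2\le1/(wT^2)$. There are $2^w$ possible contents. Hoeffding's maximal inequality bounds the expectation by
$$\frac1T+\sqrt{\frac{w\ln2}{2wT^2}}\le\frac2T.$$

Thus $V$ is not light with probability $p\ge1-\delta-o(1)$. At most $wT^2$ indexes are not light, so
$$H(V\mid R,G,M)\le\ln2+p\ln(wT^2)+(1-p)\ln n'.$$
Since $H(V\mid R,G)=\ln n'$, we get
$$I(V;M\mid R,G)\ge p\ln\frac{n'}{wT^2}-\ln2.$$
Combining this with (7) proves the lemma. ∎

The lemma also holds if a cell is a list of at most $w$ data points, one of which must be valid. In that case the light indexes on the list have total probability at most $1/T^2$, and the rest of the proof is unchanged.

### 5.3 Adding up the scales

The function $\Phi$ depends only on the address. The inequalities from different instances therefore apply to the same function, and we can add them.

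Recall that $v_0>\dots>v_{m-1}>u\ge v_m>0$. By continuity of $\psi$, we can fix positive numbers $v_j'<v_j$, arbitrarily close to $v_j$, such that $v_j'>u$ and $v_{j+1}'<\psi(v_j')$ for all $j<m$. Also fix $u'$ slightly larger than $u$.

Let $A=(1-\delta)(1-\rho)\ln n-o(\log n)$. Applying Lemma 7 a constant number of times gives
$$\Phi(v_j')-\Phi(v_{j+1}')\ge A\quad(j<m),\qquad\Phi(u')-\Phi(0)\ge A.$$
By Lemma 6,
$$\ln N\ge\Phi(v_0')\ge mA+\Phi(v_m')\ge mA+\frac{v_m'}{u'}\,\Phi(u')\ge\Big(m+\frac{v_m'}{u'}\Big)A.$$
The factor in front of $A$ is arbitrarily close to (1). This proves our lower bound.

**Theorem 8.** *Fix $0\le\beta<\alpha<1$ and $\rho,\delta\in[0,1)$, and let $d=\omega(\log n)$. Suppose that a one-probe table solves $(\alpha,\beta)$-search on the unit sphere with error $\delta$. If each cell holds at most $n^{\rho+o(1)}$ bits, or a list of that many data points, then*
$$N\ge n^{(1-\delta)(1-\rho)\kappa(\alpha,\beta)-o(1)}.$$
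*In particular, vanishing error requires $N\ge n^{(1-\rho)\kappa-o(1)}$.*

## 6 Comparison of Exponents

### 6.1 Comparison on a unit sphere

If $\beta=0$, then $J(v)=v/\alpha^2$ is linear and $\kappa=1/\alpha^2$. Folding brings no gain in this case. For $\beta>0$ the exponent improves strictly on that of data-independent filters.

**Proposition 9.** *For $0<\beta<\alpha<1$,*
$$\frac{(1-\beta)^2}{\Delta^2}<\kappa(\alpha,\beta)<\frac{(1-\alpha\beta)^2}{\Delta^2}.$$
*If $\alpha,\beta\to\tau\in(0,1)$, then $\Delta^2\kappa\to1-\tau^2+\tau^2\ln\tau^2$.*

*Proof.* We have $\kappa\le1+v_1/u$ and $u>g(0)=\Delta^2/(1-\beta^2)$. The identity $\Delta^2+(1-\alpha^2)(1-\beta^2)=(1-\alpha\beta)^2$ then gives the upper bound.

For the lower bound take $v=1-\beta$. Here $g(v)=\Delta^2/(1-\beta)<v$, so $v\in(u,v_0)$. Concavity and $J(v)-J(\psi(v))=1$ give $J(v)\ge v/g(v)$. Finally $\kappa>J(v)$ by strict monotonicity.

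For the limit, note that $g$ is increasing. Hence each interval $[v_{j+1},v_j]$ contributes at least $1$ to $\int dv/g$, and $[0,v_m]$ contributes at least $v_m/u$. This gives
$$\kappa\le1+\int_0^{v_1}\frac{dv}{g(v)}.$$

Conversely, fix $\bar v<1-\tau^2$. Every interval $[v_{j+1},v_j]$ has length at most $\alpha\Delta\to0$, and $\ln g$ has bounded derivative on a fixed neighborhood of $[0,\bar v]$. So each interval that meets $[0,\bar v]$ contributes $1+o(1)$, while $[0,v_m]$ contributes $O(1)$. This gives
$$\kappa\ge(1-o(1))\int_0^{\bar v}\frac{dv}{g(v)}-O(1).$$

Since $\Delta^2/g(v)=1-\beta^2/(1-v)$, letting $\bar v\to1-\tau^2$ yields
$$\Delta^2\kappa\to\int_0^{1-\tau^2}\Big(1-\frac{\tau^2}{1-v}\Big)dv=1-\tau^2+\tau^2\ln\tau^2.\qquad∎$$

For the $(1+\epsilon)$-approximate problem at a fixed radius $r<\sqrt2$, we have $\tau=1-r^2/2$ and $\Delta\sim r^2\epsilon$. The optimal exponent is thus
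$$(1+o(1))\,\frac{1-\tau^2+\tau^2\ln\tau^2}{r^4\,\epsilon^2}\qquad(\epsilon\to0).$$
The coefficient of $\epsilon^{-2}$ tends to $1/4$ as $r\to\sqrt2$ and to $1/2$ as $r\to0$. The corresponding coefficient in [1] is $4/r^2-1$.

### 6.2 Comparison in Euclidean space

For $c>1$, define $\kappa(c)$ by the recursion (1) with
$$g(v)=\frac{(c^2-1)^2}{4(c^2-v)},\qquad v_1=1,\qquad u=\frac{c^2-\sqrt{2c^2-1}}2.\tag{8}$$

**Theorem 10.** *Fix $c>1$ and consider $c$-approximate near neighbor search in $\mathbb R^d$ at a given radius. Every exponent above $\kappa(c)$ is attained by a one-probe table with one index per cell and error $O(1/\log n)$. If $d=\omega(\log n)$, every one-probe table with $n^{o(1)}$-bit cells and error $\delta$ needs $n^{(1-\delta)\kappa(c)-o(1)}$ cells. Moreover,*
$$\frac{c^4}{(c^2-1)^2}<\kappa(c)<\frac{(c^2+1)^2}{(c^2-1)^2},\qquad\kappa(1+\epsilon)=\frac{1+o(1)}{2\epsilon^2}\quad(\epsilon\to0).$$

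*Proof.* Let $\alpha=1-\sigma+o(\sigma)$ and $\beta=1-c^2\sigma+o(\sigma)$ with $\sigma\to0$. After dividing $v$, $g$ and $u$ by $2\sigma$, the quantities in (1) converge to those in (8). Only boundedly many terms of the minimum in Section 3.1 matter, so $\kappa(\alpha,\beta)\to\kappa(c)$.

For the lower bound, apply Theorem 8 with $\alpha=1-\sigma$ and $\beta=1-c^2\sigma$. After rescaling, this is an instance of the Euclidean problem. Then let $\sigma\to0$.

For the upper bound, scale the radius to $1$ and use random Fourier features [12]. Draw $d'=\lceil4\sigma^{-4}\ln n\rceil$ public vectors $f_i\sim N(0,2\sigma I)$, and map $y$ to the unit vector
$$\phi(y)=d'^{-1/2}\big(\cos\langle f_i,y\rangle,\ \sin\langle f_i,y\rangle\big)_{i\le d'}.$$
By Hoeffding's inequality, with probability $1-O(1/n)$ every data point $y$ satisfies
$$\big|\langle\phi(y),\phi(q)\rangle-e^{-\sigma\|y-q\|^2}\big|\le\sigma^2.$$
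Apply Theorem 5 with $\alpha=e^{-\sigma}-\sigma^2$ and $\beta=e^{-c^2\sigma}+\sigma^2$, for a sufficiently small constant $\sigma$.

The proofs of Lemma 2 and Proposition 9 apply to (8), with $v_0=(c^2+1)/2$. The upper estimate follows from $u>g(0)$, and the lower estimate from the choice $v=c^2/2$. The asymptotic value is $\int_0^1dv/g(v)\sim1/(2\epsilon^2)$. ∎

Table 1 evaluates the three exponents. For $c=1.5$, and for all $c$ close enough to $1$, our lower bound exceeds that of [3] even at error $\delta=1/3$.

**Table 1: Space exponents for Euclidean near neighbor search.**

| $c$ | One-probe lower bound [3] | $\kappa(c)$ | Data-independent filters [3, 5] |
|---|---|---|---|
| $3$ | 1.27 | **1.41** | 1.56 |
| $2$ | 1.78 | **2.37** | 2.78 |
| $1.5$ | 3.24 | **5.15** | 6.76 |
| $\sqrt2$ | 4 | **6.62** | 9 |
| $1+\epsilon$ | $\sim1/(4\epsilon^2)$ | $\sim\mathbf{1/(2\epsilon^2)}$ | $\sim1/\epsilon^2$ |

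## 7 Related Work

Tables of size $n^{O(1/\epsilon^2)}$ for approximate near neighbors go back to Kushilevitz, Ostrovsky and Rabani [10], and [2] shows that this order is necessary for a constant number of probes. The one-probe bound of [3] builds on the expansion method of Panigrahy, Talwar and Wieder [11]. We borrow from [11] the device of attaching random labels to the points.

Each instance in Lemma 7 is a random instance placed inside a cap. The gain over [3] comes from requiring one address to serve caps of all sizes. The symmetry argument in Lemma 6 is of the same kind as the proof of Han's inequality.

Sending only part of the position of a Gaussian maximum is due to Hadar, Liu, Polyanskiy and Shayevitz [8], who use it to estimate a correlation that is already known approximately. It is a form of Wyner–Ziv binning [13]. Combining several binning rates for decoders with different side information is the idea of Heegard and Berger [9]. In our setting the side information is a subspace that the table extracts from worst-case data.

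Our learning step plays the role of the recentering step in data-dependent hashing [3, 4], but it runs entirely during indexing. The bound on the number of learning steps is an energy-increment argument, as in weak regularity [7].

## 8 Conclusions

For fixed thresholds $0\le\beta<\alpha<1$, vanishing error, small cells and dimension $\omega(\log n)$, we have determined the space exponent of one-probe inner product search. The same argument settles Euclidean near neighbor search for every $c>1$. Positions of extreme order statistics, folded at several levels, form an optimal address. In the Euclidean case, the exponent of data-dependent hashing is out of reach for a single reliable probe.

Our analysis is asymptotic. The logarithmic factors in fCEOs are large, and we make no claim about its practical performance. We have not determined the exponent for a fixed positive error, or for two probes.

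## References

[1] N. Pham. Sublinear maximum inner product search using concomitants of extreme order statistics. arXiv, 2020.

[2] A. Andoni, P. Indyk, and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017. arXiv:1608.03580.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015. arXiv:1501.01062.

[5] T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

[6] H. A. David and J. Galambos. The asymptotic theory of concomitants of order statistics. *Journal of Applied Probability*, 1974.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

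[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

[9] C. Heegard and T. Berger. Rate distortion when side information may be absent. *IEEE Transactions on Information Theory*, 1985.

[10] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 2000.

[11] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010. arXiv:1005.0418.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[13] A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.
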